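# Sorting On Graphs Without Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sorting network on a graph, as defined by Banerjee and Richards, has two kinds of gates: comparators and unconditional swaps. The best general bounds on its depth use swaps to bring distant pebbles together. We ask how much is lost when only comparators are allowed, where the direction of an edge may change between stages. The answer has two parts. 1) A connected $n$-vertex graph containing a path on $d$ vertices has a swap-free sorting network of depth $O(n\log(2n/d))$. This matches the bound known with swaps. 2) Every connected $n$-vertex graph $G$ has a swap-free sorting network of depth $O(rt(G)\log^8 n)$, where $rt(G)$ is the routing number. No sorting network on $G$ has depth below $rt(G)$, so swaps never save more than a polylogarithmic factor. Both networks sort every input. The existence of the second is shown by the probabilistic method.

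## 1 Sorting Via Directed Matchings

Banerjee and Richards [3] introduced the sorting number of a graph as a companion to the routing number of Alon, Chung and Graham [2]. Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, each holding a pebble. The *routing number* $R=rt(G)$ is the least number such that every permutation of the pebbles can be realized by swapping along at most $R$ successive matchings.

A *sorting network on $G$* is a fixed sequence of matchings, called stages, that takes every input to a prescribed sorted order $\pi$ on the vertices. A directed edge of a matching is a comparator, which sends the smaller pebble to a specified end. An undirected edge is a swap, which exchanges the pebbles whatever their values. The least number of stages, over all $\pi$, is the *sorting number* $st(G)$.

Classical sorting networks have no swaps, and it is natural to ask whether this definition needs them.

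**Definition 1 (Swap-Free Sorting Number).** A network on $G$ is *swap-free* if all edges of its matchings are directed. An edge may have different directions in different stages. Let $cst(G,\pi)$ be the least depth of a swap-free sorting network on $G$ with sorted order $\pi$, and let $cst(G)=\min_\pi cst(G,\pi)$.

No gadget of comparators acts as a swap, since a comparator forgets the order of its inputs. A pebble that crosses the graph is therefore compared with every pebble it passes, and even one extra comparator can break a sorting network [11]. Nevertheless we show that
$$rt(G)\le st(G)\le cst(G)=O\big(\min(n\log n,\ rt(G)\log^8 n)\big).$$

### 1.1 Background And Prior Results

Every connected graph has $R\le 3n$ [2] and $R\le st(G)$ [4]. The tree algorithm of [3] uses only comparators and has depth $O(\min(\Delta^2n,n^2))$ for maximum degree $\Delta$. Banerjee, Richards and Shinkar [4] proved that $st(G)=O(\Delta n)$, and that $st(G)=O(n\log(2n/d))$ if $G$ has a path on $d$ vertices. Yuan and Zhang [13] showed that any layer of two-input gates can be carried out on $G$ in $O(R)$ stages. With the AKS network [1] this gives $st(G)=O(R\log n)$. All three of these later constructions use swaps.

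Beals and others [5] consider comparator networks along the edges of a graph in connection with quantum architectures. Their general bounds concern processors that hold several items and exchange them freely. We know of no earlier swap-free construction for general graphs whose depth is close to the routing number. Table 1 compares the two models.

**Table 1.** Depth Bounds For Connected Graphs

| Graph | With Swaps | Without Swaps |
|---|---|---|
| Path | $\Theta(n)$ | $\Theta(n)$, odd-even transposition [11] |
| Complete graph | $\Theta(\log n)$ | $\Theta(\log n)$ [1] |
| Maximum degree $\Delta$ | $O(\Delta n)$ [4] | $O(\min(\Delta^2n,n^2))$ [3] |
| Has a path on $d$ vertices | $O(n\log(2n/d))$ [4] | $O(n\log(2n/d))$, this paper |
| Routing number $R$ | $O(R\log n)$ [1, 13] | $O(R\log^8n)$, this paper |

We use the 0-1 principle freely. We also use the fact that a sorting network still sorts when its wires carry blocks of equal size and each comparator sorts the union of two blocks [11]. Logarithms written $\log$ are to base 2.

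### 1.2 Routing With Comparators Alone

The following bookkeeping is the usual untangling of comparator networks [11]. Put *tags* $1,\dots,n$ on the vertices. Unlike the pebbles, the tags will move independently of the input. Let $x_i$ be the pebble on the vertex that currently has tag $i$. For $i<j$, the *standard comparator* $[i:j]$ replaces $(x_i,x_j)$ by their minimum and maximum, in this order. We have two swap-free operations.

**Routing The Tags:** Take a routing scheme for any permutation of the tags. When it exchanges tags $i<j$ along an edge, we say they *meet*. On that edge we put a comparator sending the smaller pebble to the new vertex of $i$. So the tags can reach any arrangement in $R$ stages, at the price of applying $[i:j]$ to $x$ at every meeting.

**Sorting A Connected Set $Z$:** Run a swap-free sorting network on $G[Z]$ and hand out the tags of $Z$ in its sorted order. This sorts the coordinates of $x$ whose tags lie in $Z$, which is again a product of standard comparators. Meetings inside $Z$ now leave $x$ unchanged. So with $3|Z|$ more stages we can leave the tags of $Z$ in any prescribed arrangement.

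In particular it is enough to sort $x$. A final routing of the tags then produces any desired order $\pi$.

For a 0-1 vector $x$ and a real $a$, let $N_a(x)=\sum_{i\le a}x_i$. Standard comparators preserve the coordinatewise order of vectors and never increase any $N_a$.

**Lemma 1.** *For $2\le k\le n$ there is a sequence of $O((n/k)^2)$ intervals, each of at most $k$ tags, such that sorting these intervals in turn sorts $x$. This remains true if arbitrary standard comparators are applied between the interval sorts.*

The second statement is essentially due to de Bruijn [6].

*Proof.* Let $j=\lfloor k/2\rfloor$. Sorting $(0,2j],(j,3j],\dots$, truncated at $n$, carries the $j$ largest values to the last $j$ tags in order. Repeat on the other tags.

Now take a 0-1 input. Sorting $(p,r]$ changes $N_a$, for integer $a$, only when $p<a<r$, and there it becomes $\max(N_p,\,N_r-(r-a))$. This is a nondecreasing function of the old counts. By induction, each $N_a$ in the run with extra comparators is at most its value in the run without them. The sorted vector has the least possible counts, so both runs end sorted. ∎

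### 1.3 Depth $O(n\log n)$ Is Always Enough

**Theorem 1.** *If a connected graph $G$ contains a path on $d$ vertices, then $cst(G,\pi)=O(n\log(2n/d))$ for every $\pi$.*

The bound is optimal for the path, and for the star, where each stage makes only one comparison. As in [4], we run a sorting network on blocks and use a long path to merge them. The new step is to line the route between two blocks with pebbles known to be the largest, so that nothing leaks along the way.

*Proof.* Take a spanning tree $T$ containing the path. We may assume that the path $P$ is a longest path of $T$, since increasing $d$ only lowers the bound. Root $T$ at an end of $P$.

Any subtree $Z\supseteq P$ with $|Z|=O(d)$ can be sorted in $O(d)$ stages. Indeed, apply Lemma 1 to $Z$ with $k=d$. For each of the $O(1)$ intervals, route its tags onto a subpath of $P$ and run odd-even transposition sort there. Every set sorted below is a subtree of this kind. We may also assume $n\ge100d$.

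**Blocks:** While possible, choose a deepest vertex $r_i$ with at least $5d$ proper descendants in the remaining tree. Each of its child subtrees has at most $5d$ vertices. Delete some of these subtrees whose union $D_i$ has between $5d$ and $10d$ vertices. We obtain $D_1,\dots,D_p$ and a remainder $Z_0$ of at most $5d$ vertices, where
$$(n-5d)/(10d)\le p\le n/(5d).$$
Let $Z_i$ be $D_i$ together with the path from $r_i$ to the root, so that $|Z_i|\le11d$.

Let $K_0$ be the union of $P$ and these $p$ root paths. Since $|K_0|\le2pd$, at least $p/2$ indices have $|D_i\setminus K_0|\ge d$. For each such index, let the *block* $B_i$ consist of $d$ deepest vertices of $D_i\setminus K_0$.

A vertex of $D_i$ with a descendant outside $D_i$ lies on the root path of an earlier $r_j$, hence in $K_0$. So each block is closed under taking descendants. The complement $K$ of the blocks is therefore a subtree containing $K_0$, and $|K|\ge4n/5$. Fix a subtree $H$ with $P\subseteq H\subseteq K$ and $|H|=23d$.

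**Finding The Largest Pebbles:** For $i=0,\dots,p$, sort $H\cup Z_i$ so that its $23d$ largest pebbles end on $H$. This takes $O(n)$ stages. The sets $Z_i$ cover $V$, so $H$ now holds the $23d$ largest pebbles of the input, in a known order. Assign the tags afresh, giving the $23d$ highest ones to $H$ in this order. Call these tags *high* and the others *low*. From now on a standard comparator involving a high tag does nothing.

**Merging Two Blocks:** Suppose the high tags are on $H$. For blocks $B_i,B_j$ put $Y=(P\cup Z_i\cup Z_j)\cap K$. This is a subtree containing $P$, with $|Y|\le23d$ and $Y\cup B_i\cup B_j=P\cup Z_i\cup Z_j$. Perform three steps.

1. Sort $H\cup Y$, leaving high tags on all of $Y$.
2. Sort $Y\cup B_i\cup B_j$, leaving the tags in place.
3. Sort $H\cup Y$, returning the high tags to $H$.

In $O(d)$ stages this sorts the coordinates of $x$ whose tags lie on $B_i\cup B_j$. Its only other effect is to apply standard comparators among tags outside all blocks.

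**Sorting:** Let $p'\ge p/2$ be the number of blocks and put $k=p'd=\Omega(n)$. Given an interval of $k$ low tags, route its consecutive groups of $d$ tags onto the blocks, keeping the high tags on $H$. Run the AKS network on the blocks, one merge at a time. This sorts the interval in $O(n+dp'\log p')=O(n\log(2n/d))$ stages. The side effects of the merges do not touch the interval, so they may be regarded as happening afterwards. By Lemma 1, with shorter intervals enlarged to length $k$, a constant number of such calls sorts $x$. ∎

## 2 A Swap-Free Network For A Given Graph

We now turn to graphs whose routing number may be far below $n$.

**Theorem 2.** *For every connected graph $G$ on $n\ge2$ vertices and every $\pi$,*
$$cst(G,\pi)=O(rt(G)\log^8n).$$

**Corollary 1.** *Every connected graph on $n\ge 2$ vertices satisfies $cst(G)=O(st(G)\log^8n)$.*

For example, bounded-degree expanders have polylogarithmic routing number [2], so they have swap-free sorting networks of polylogarithmic depth.

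A *connected partition* is a partition of $V$ into sets that induce connected subgraphs. By Theorem 1, all its parts can be sorted in parallel in $O(s\log n)$ stages, where $s$ is the largest part size. Phase-1 of our network uses only this operation, and it brings every pebble to a tag close to its rank. After that, only meetings of nearby tags can affect $x$. Phase-2 avoids such meetings.

> **Algorithm 1:** $\mathsf{SwapFreeSort}(G,\pi)$
>
> 1. *Phase-1.* Perform $O(\log^2n)$ shuffles. A shuffle goes through a fixed list of connected partitions, sorting every part and permuting its tags.
> 2. *Phase-2.* Cover the tags by short intervals. Run the AKS network on each interval, along routes on which no two of its tags meet.
> 3. Route tag $\pi(v)$ to vertex $v$, for every $v$.

### 2.1 Partitions With Nearly Equal Parts

**Lemma 2.** *For every integer $m$ with $R\le m\le n/2$, there is a connected partition whose parts have between $m$ and $O(m\log n)$ vertices.*

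The proof is a local improvement argument, in the spirit of those used for spanning trees of low degree [8].

*Proof.* Among connected partitions with all parts of size at least $m$, take one with the most parts. Subject to this, minimize $\Phi=\sum_Pe^{|P|/m}$. Write $f(v)=e^{|P|/m}$ for $v\in P$.

Call $P$ *big* if $|P|\ge3m$. In each big part choose a spanning tree and a *center* whose removal leaves subtrees of size at most $|P|/2$. Call these subtrees *branches*. A branch has fewer than $m$ vertices, since otherwise it could be split off as a new part.

Let $F$ be the union of all branches and let $Q$ be a component of $G[F]$. Then $|Q|<m$. Otherwise some connected union of branches has size in $[m,2m)$, and making it a new part leaves each big part connected and larger than $m$.

Let $u\notin F$ be adjacent to $Q$, and let $P_0$ be the part of $u$. Moving all of $Q$ into $P_0$ gives another admissible partition with the same number of parts. For $0\le y\le1$ we have $e^y-1\le2y$ and $1-e^{-y}\ge y/2$. So the term of $P_0$ in $\Phi$ grows by at most $2|Q\setminus P_0|f(u)/m$, while the other terms drop by at least $\sum_{v\in Q\setminus P_0}f(v)/(2m)$. By minimality, and since $f=f(u)$ on $P_0$,
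$$\sum_{v\in Q}f(v)\le4|Q|f(u).\tag{1}$$

List $V$ so that each component $Q$ is consecutive, and route the cyclic shift by $m$ places in $R$ steps. Since $|Q|<m\le n/2$, the pebble of each $v\in F$ leaves its component. Let $u(v)$ be the first vertex it visits outside that component. This is a center or a vertex of a part that is not big. Each vertex equals $u(v)$ for at most $R$ vertices $v$.

Average (1) over $u=u(v)$, $v\in Q$, and sum over $Q$. We get
$$\sum_{P\text{ big}}(|P|-1)e^{|P|/m}\le4\sum_{v\in F}f(u(v))\le4m\sum_{P\text{ big}}e^{|P|/m}+4e^3n.$$
Thus $\sum_{P\text{ big}}(|P|-1-4m)e^{|P|/m}\le4e^3n$. There are at most $n/m$ parts, so those with $|P|<6m$ contribute at least $-5e^6n$ to this sum. Every other part has coefficient at least $1$, and hence satisfies $e^{|P|/m}=O(n)$. ∎

### 2.2 Averaging Over Small Parts Mixes Fast

Routes for a permutation may cross heavily, whereas we need disjoint connected sets. We obtain them from a theorem of Chen and others [7]. Suppose that in a directed graph all node demands can be sent to a set of sinks with at most $c$ units through each node. Their theorem says that a third of the total demand can be sent, under the same bound, by a flow in which every node uses at most one outgoing arc. For unit demands this gives the following.

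**Fact 1 ([7]).** *Suppose $N$ paths have distinct first vertices, end in a set $S$, and meet $S$ only there. Suppose every vertex lies on at most $c$ of them. Then the union of $S$ and the paths contains disjoint trees $T_s\ni s$, for $s\in S$, with $\sum_s\min(c,k_s)\ge N/3$. Here $k_s$ is the number of first vertices in $T_s$.*

If $N=c|S|$, it follows that at least $|S|/5$ of the trees have $k_s\ge c/6$.

**Lemma 3.** *Let $A,B\subseteq V$ be disjoint, with $1\le|A|\le|B|$ and $|V\setminus B|\le4|A|$. Then there is a connected partition with parts of size $O(R\log n)$, together with $\Omega(|A|/\log n)$ disjoint pairs $(a,b)\in A\times B$, each contained in one part.*

*Proof.* It suffices to find disjoint connected sets, since the other vertices can be singletons. Call a family of $A$–$B$ paths a *$c$-family* if the first vertices are distinct, the last vertices are distinct, and each vertex lies on at most $c$ paths. Let $\varphi(c)$ be the largest size of a $c$-family. Routing the pebbles of $A$ into $B$ shows that $\varphi(c)=|A|$ for $c\ge R+1$.

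For each $c$ fix a largest $c$-family of least total length. Any vertex of $B$ that it uses is the last vertex of one of its paths, since otherwise a path could be shortened. So the family covers at most $5|A|$ vertices.

This family is a maximum flow in the usual network, with capacity $c$ at each vertex and unit arcs from a source to $A$ and from $B$ to a sink. A minimum cut consists of a vertex set $S_c$ and some unit arcs. Using the same cut for capacity $2c$ gives $\varphi(2c)\le\varphi(c)+c|S_c|$. With $J=\lceil\log(R+1)\rceil+1=O(\log n)$, we obtain
$$|A|\le\varphi(1)+\sum_{i=0}^{J-2}2^i|S_{2^i}|.$$

If $\varphi(1)\ge|A|/J$, the family for $c=1$ consists of disjoint paths. At least half of them have at most $10J$ vertices, and we are done.

Otherwise $c|S|\ge|A|/J$ for some $c\le R$, where $S=S_c$. The flow saturates the cut and never crosses it backwards. So each vertex of $S$ lies on exactly $c$ paths. Each of these $c|S|$ paths meets $S$ once, lying on the source side before that vertex and on the sink side after it.

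Apply Fact 1 to their initial segments. We get $S'\subseteq S$ with $|S'|\ge|S|/5$ and disjoint trees $T_s$, $s\in S'$, each containing at least $c/6$ vertices of $A$. Next apply Fact 1 to the reversed final segments of the paths through $S'$. We get $S''\subseteq S'$ with $|S''|\ge|S|/25$ and disjoint trees $T'_s$, $s\in S''$, each containing at least $c/6$ vertices of $B$.

Apart from their roots, the two kinds of trees lie on opposite sides of the cut. Hence the sets $T_s\cup T'_s$, $s\in S''$, are disjoint and connected. Their total size is at most $5|A|$, so at least half of them have size at most $250|A|/|S|\le250RJ$. These contain at least $c|S|/300\ge|A|/(300J)$ disjoint pairs. ∎

The *averaging matrix* of a partition replaces a function on $V$ by its mean on each part. It is symmetric and doubly stochastic.

**Lemma 4.** *There are $t=O(\log^4n)$ connected partitions $\mathcal P_1,\dots,\mathcal P_t$, with parts of size $O(R\log n)$ and averaging matrices $M_1,\dots,M_t$, such that every entry of $M_t\cdots M_1$ is within $n^{-2}$ of $1/n$.*

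We follow the potential argument for the cut-matching game of Khandekar, Rao and Vazirani [10], with Lemma 3 in place of the matchings.

*Proof.* Let $r_v$ be row $v$ of the product built so far, with $1/n$ subtracted from each entry. Then $\sum_vr_v=0$. Put $\Psi=\sum_v\|r_v\|^2$, which is $n-1$ for the empty product. We show that one more partition reduces $\Psi$ by $\Omega(\Psi/\log^3n)$. After $O(\log^4n)$ steps we then have $\Psi\le n^{-4}$, as required.

Let $g$ be a random sign vector and $u_v=\langle r_v,g\rangle$. By Hoeffding's inequality, with probability at least $1-n^{-2}$,
$$(u_v-u_w)^2\le8\ln n\,\|r_v-r_w\|^2\quad\text{for all }v,w.\tag{2}$$
The sum $\sum_vu_v^2$ has mean $\Psi$ and never exceeds $n\Psi$. So some $g$ satisfies both (2) and $\sum_vu_v^2\ge\Psi/2$.

Let $\mu$ be a median of the $u_v$. As $\sum_vu_v=0$, we have $\sum_v(u_v-\mu)^2\ge\Psi/2$. After a change of sign if necessary, the numbers $y_v=\max(u_v-\mu,0)$ satisfy $\sum_vy_v^2\ge\Psi/4$. At most $n/2$ of them are positive. List them as $y_{(1)}\ge y_{(2)}\ge\cdots$, choose $j$ maximizing $jy_{(j)}^2$, and put $\tau=y_{(j)}$. Summing $y_{(i)}^2\le j\tau^2/i$ gives $j\tau^2=\Omega(\Psi/\log n)$.

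Let $A$ consist of the first $j$ vertices of the list and let $B=\{v:y_v<\tau/2\}$. Then $|A|\le n/2\le|B|$, and $|V\setminus B|\le4j$ by the choice of $j$. Take the partition and pairs of Lemma 3.

Averaging reduces $\Psi$ by the sum of the squared distances of the rows from the means of their parts. A pair $(a,b)$ contributes at least $\|r_a-r_b\|^2/2$ to this sum, which by (2) is at least $\tau^2/(64\ln n)$. There are $\Omega(j/\log n)$ disjoint pairs, so the reduction is $\Omega(\Psi/\log^3n)$. ∎

### 2.3 Shuffles Nearly Sort

In this section $n$ exceeds a sufficiently large absolute constant, $R\le m\le n/2$, and $\mathcal B$ is the partition of Lemma 2 for $m$.

A *shuffle* goes through $\mathcal P_1,\dots,\mathcal P_t,\mathcal B$ in turn. For each partition it sorts all the parts and rearranges the tags within each part. Its depth is $O(R\log^6n+m\log^2n)$. In a *random shuffle* the rearrangements are uniform and independent. This randomness is used only to choose the network.

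A set $X\subseteq V$ is *stirred* if, at each partition and conditionally on the past, the sets $X\cap P$ are replaced by independent uniform subsets of the parts $P$, of the same sizes. The next lemma is a form of the negative correlation known for stirring processes [12].

**Lemma 5.** *Let $X$ be a stirred set of size $s$ at the end of a random shuffle, and let $U\subseteq V$ be fixed. For real $\lambda$,*
$$\mathbb E\,e^{\lambda|X\cap U|}\le\exp\Big(\big(1\pm\tfrac1n\big)\frac{s|U|}{n}(e^\lambda-1)\Big),$$
*where the sign is that of $\lambda$.*

*Proof.* Let $f\ge0$. By Maclaurin's inequality, the expected product of $f$ over a uniform $k$-subset of $P$ is at most the $k$th power of the mean of $f$ on $P$. Apply this to the partitions from last to first. With $X_0$ the initial set, we get
$$\mathbb E\prod_{v\in X}f(v)\le\prod_{v\in X_0}(M_1\cdots M_tM_{\mathcal B}f)(v).$$
By Lemma 4 and transposition, the entries of this matrix are within $n^{-2}$ of $1/n$. Now take $f=1+(e^\lambda-1)\mathbf 1_U$ and use $1+y\le e^y$. ∎

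Let $L=\lceil C_0\log n\rceil$ for a large absolute constant $C_0$, and let $D=\lceil2Ln/m\rceil$. We need two notions.

- An arrangement of the tags is *regular* if each $P\in\mathcal B$ contains at least $0.98|I||P|/n$ tags from every interval $I$ of at least $D$ tags. This number is at least $L$.
- A vector $x$ is *tidy* if it is nondecreasing on the tags of each part of $\mathcal B$. Every vector is tidy after a shuffle.

The vertices carrying the tags of $I$ form a stirred set, and $|I||P|/n\ge2L$. Lemma 5 with $\lambda<0$ gives the usual Chernoff bound for its intersection with $P$. So from any starting arrangement, a random shuffle ends in an irregular one with probability at most $n^3e^{-\Omega(L)}\le1/2$.

**Lemma 6.** *For every regular starting arrangement there is a shuffle that ends in a regular arrangement and has the following property. For every tidy 0-1 vector $x$, every real $a\le n$ and every $s\ge N_a(x)$, the output $x'$ satisfies*
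$$N_{a-1.1s-3D}(x')\le s/10.\tag{3}$$
*The same holds with the order of the tags reversed and with 0 and 1 exchanged.*

One shuffle must work for all inputs. This is possible because a tidy vector is described by just one threshold per part.

*Proof.* It suffices to treat integer $a$ and $s=N_a(x)$, and to prove $N_{b-k}(x')\le s/10$, where
$$b=a-D,\qquad k=\lceil1.1s\rceil+D.$$
The third $D$ in (3) absorbs the rounding. We may assume $N_b(x)>0$, since otherwise $N_b$ stays zero.

**Counting The Inputs:** Suppose a part of $\mathcal B$ has a 1 on a tag at most $b$. By tidiness and regularity it has at least $L$ ones on tags in $(b,a]$. So there are at most $s/L$ such parts, and $s\ge L$.

Obtain $y$ from $x$ by putting 1 on all tags above $b$. Then $N_b(y)\le s$, and the output $y'$ satisfies $y'\ge x'$. The vector $y$ is determined by $b$ and by the lowest tag holding a 1 in each of these parts. For given $s$, the number of pairs $(b,y)$ is therefore at most $n(n+1)^{s/L}\le n^{3s/L}$.

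**One Input:** Fix $s,b,y$ and apply a random shuffle to $y$. The tags above $b$ hold 1 throughout. Hence the set $X$ of vertices that hold a 1 on a tag at most $b$ is stirred, and $|X|\le s$.

Suppose the final arrangement is regular and $N_{b-k}(y')>s/10$. Let $U$ be the union of the parts of $\mathcal B$ in which $y'$ has a 1 on a tag at most $b-k$. Since $y'$ is tidy, all tags of $(b-k,b]$ in $U$ hold 1. If $U$ consists of $j$ parts, then
$$|X\cap U|\ge\frac s{10}+0.98\frac{k|U|}n\ge\frac s{10}+1.05\frac{s|U|}n+jL.\tag{4}$$

Take $\lambda=1/40$, so that $(1+1/n)(e^\lambda-1)\le1.05\lambda$. By Lemma 5 and Markov's inequality, for a fixed union $U$ of $j$ parts, $|X\cap U|$ reaches the right side of (4) with probability at most $e^{-s/400-jL/40}$. The sum of these probabilities over all $U$ is at most
$$e^{-s/400}(1+e^{-L/40})^n\le2e^{-s/400}.$$

**All Inputs:** We may assume $L\ge2400\ln n$. The probability that the final arrangement is regular but (3) fails is then at most
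$$\sum_{s=L}^n2n^{3s/L}e^{-s/400}\le\sum_{s=L}^n2n^{-3s/L}\le2n^{-2}.$$
Reversing the tags and exchanging 0 and 1 preserves standard comparators, tidiness and regularity. So the same bound holds for the mirrored statement. The total failure probability is at most $1/2+4n^{-2}<1$. ∎

Let $x$ be a 0-1 vector with $z$ zeros. Its *spread* is the least integer $w\ge0$ such that $x_i=0$ for $i\le z-w$ and $x_i=1$ for $i>z+w$. Standard comparators never increase the spread.

**Lemma 7.** *There is a sequence of $O(\log^2n)$ shuffles after which every 0-1 input has spread $O(n\log^2n/m)$.*

*Proof.* Start with a shuffle that ends in a regular arrangement, and choose all later shuffles by Lemma 6. Let $\ell=\lceil\log n\rceil$.

Suppose the current spread is at most $w$. Put $a_0=\min(n,z+w)$ and $s_0=N_{a_0}(x)=a_0-z\le w$. Applying (3) to the next $\ell$ shuffles gives $N_a\le10^{-\ell}s_0<1$ for some
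$$a\ge a_0-\tfrac{11}9s_0-3D\ell\ge z-\tfrac29w-3D\ell.$$
The mirrored statement treats the zeros in the same way. So $\ell$ shuffles reduce the spread to at most $2w/9+3D\ell+1$. Starting from $w=n$ and repeating this $\ell$ times leaves spread $O(D\ell)$. ∎

### 2.4 Finishing Without Interference

To keep nearby tags apart we use independent transversals.

**Fact 2 (Haxell [9]).** *If a graph of maximum degree at most $\Delta$, where $\Delta\ge1$, has its vertices partitioned into classes of size at least $2\Delta$, then some independent set contains one vertex from each class.*

Assume $6R\le n/2$, and let $C_1,\dots,C_q$ be the partition of Lemma 2 for the value $6R$. Its parts have size $O(R\log n)$, so $q=\Omega(n/(R\log n))$. In each part fix $3R$ *home* vertices and $3R$ other *guest* vertices.

**Lemma 8.** *If $q\ge2$, then from any arrangement of the tags, a swap-free network of depth $O(R\log^4n)$ sorts every 0-1 vector of spread at most $q/8$.*

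*Proof.* Let $h=\lfloor q/2\rfloor$ and consider the intervals $(jh,(j+2)h]$, $j\ge0$, truncated at $n$. For a vector of spread at most $q/8$, one of them has only zeros below it and only ones above it. Call this interval $I^*$. The property persists under standard comparators. So $[i:j]$ does nothing unless both tags lie in $I^*$, and sorting a set of tags just sorts those that lie in $I^*$. It suffices to sort $I^*$.

The network does not know $I^*$, so it treats all $O(n/q)=O(R\log n)$ intervals. Separating even and odd $j$, we divide them into $O(\log n)$ *batches* of at most $R$ disjoint intervals. The batches are processed in turn.

For a batch, first route the tags so that the $i$th tag of each interval lies in $C_i$. Take the AKS network on $q$ wires, with standard comparators. Its restriction to any initial set of wires also sorts. We implement each layer as follows.

**Choosing Routes:** Consider the permutation that, for each comparator $[i:j]$ of the layer, exchanges the home vertices of $C_j$ with the guest vertices of $C_i$, and fixes all other vertices. Fix an $R$-step routing of it. Join two home vertices if the tags starting on them meet in this routing. The resulting conflict graph has maximum degree at most $R$.

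For each interval of the batch in turn, use Fact 2 to reserve one unreserved home vertex in each part, with no two of them in conflict. This is possible because every part always has at least $2R$ unreserved home vertices.

**Executing The Layer:**

1. Sort every part, leaving the tags of the batch on their reserved vertices.
2. Run the routing on the tags.
3. Sort every part, leaving the tags in place.
4. Run the routing backwards.

In step 1 each part has at most one tag from each interval. In steps 2 and 4 no two tags of an interval meet. In step 3 two tags of an interval share a part exactly when the layer compares them. So if $I^*$ belongs to the batch, the effect on $x$ is exactly that of the layer on $I^*$. Hence $x$ is sorted after that batch, and it stays sorted.

A layer takes $O(R\log^2n)$ stages by Theorem 1. There are $O(\log n)$ layers in each of $O(\log n)$ batches. ∎

### 2.5 The Upper Bound

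*Proof of Theorem 2.* Let $m=\lceil C R\log^3n\rceil$ for a large absolute constant $C$. If $m>n/2$, Theorem 1 already gives depth $O(n\log n)=O(R\log^4n)$.

Otherwise, for $C$ large enough, $n$ is large, $6R\le n/2$ and $q\ge2$. By Lemma 7, phase-1 leaves every 0-1 input with spread $O(n/(CR\log n))$. The implied constant does not depend on $C$, so we may take this spread to be at most $q/8$. The depth of phase-1 is
$$O(\log^2n)\cdot O(R\log^6n+m\log^2n)=O(R\log^8n).$$
Lemma 8 then sorts $x$ in $O(R\log^4n)$ stages, and $R$ further stages produce the order $\pi$. No choice in the construction depends on the input. By the 0-1 principle the network sorts every input. ∎

The exponent 8 is unlikely to be the best possible. It cannot be lowered below 1, since the complete graph has routing number at most 2 and sorting number $\Theta(\log n)$. We do not know whether $cst(G)=O(rt(G)\log n)$ for all connected graphs, or whether the ratio $cst(G)/st(G)$ is bounded.
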